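# RSpar: Removing the Spectral Gap from Degree-based Sparsification at Nearly Instance-Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling edges by node degree sparsifies a graph without reading most of it. The known guarantee, however, depends on the spectral gap $\alpha$: with $O(n\log n/\epsilon^2)$ samples, the DSpar theorem gives error $\epsilon/\alpha$. We present RSpar, which starts from degree scores and corrects them using its own sample. On every unweighted graph it reaches error $\epsilon$ with the same number of edges, and it needs no knowledge of $\alpha$. It reads $O(M\log n/\epsilon^2)$ adjacency entries, where $M$ is a truncated Kemeny constant. On connected graphs, $M=O(\min\{\sum_i1/\lambda_i,\ n/\sqrt\alpha\})$, with $\lambda_i$ the nonzero normalized Laplacian eigenvalues. We also prove that every always-correct algorithm has cost $\Omega(M)$ on **every** graph, even if it was designed for that graph. For fixed $\epsilon$, RSpar is therefore within $O(\log n)$ of the best algorithm for each input, and we show that this ratio cannot be improved.

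## 1 Introduction

The aggregation step of a graph neural network (GNN) takes time proportional to the number of edges. Replacing the graph by a spectral sparsifier reduces this time, provided the sparsifier is cheap to find. For a graph with $n$ nodes and $m$ edges, existing methods fall into two groups.

**The first group reads the whole graph.** It achieves error $\epsilon$ with $O(n\log n/\epsilon^2)$ edges (Spielman & Srivastava, 2011), or even $O(n/\epsilon^2)$ edges (Batson et al., 2012), but takes $\Omega(m)$ time.

**The second group samples by degree.** DSpar (Anonymous) draws edge $uv$ with probability proportional to $1/d_u+1/d_v$. Its main result, Theorem 2, needs $O(n\log n/(\alpha^2\epsilon^2))$ samples for error $\epsilon$. Known results lower this to $O(n\log n/(\alpha\epsilon^2))$ (Section 4.1). Both bounds require knowing $\alpha$, and one small, loosely attached cluster can push both above $m$. This leads to our question:

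***How much of a given graph has to be read in order to sparsify it reliably?***

Our answer has three parts.

- We remove $\alpha$ from the error in the DSpar theorem while keeping its edge budget (Theorem 1). The number of entries read is governed by a truncated average of effective resistances.
- We bound that number by the whole spectrum. In the worst case its dependence on the gap is $\alpha^{-1/2}$, and on some graphs it is polynomially smaller still (Theorem 2).
- We prove a lower bound on each individual graph (Theorem 3), and show that the remaining factor is unavoidable (Theorem 4).

## 2 Preliminary Analysis

Let $G=(V,E)$ be a simple unweighted graph without isolated nodes. Write $A$, $D$ and $L=D-A$ for its adjacency, degree and Laplacian matrices. Let $\lambda_i$ be the eigenvalues of $D^{-1/2}LD^{-1/2}$, and let $\alpha$ be the smallest nonzero one. Let $R(u,v)$ be the effective resistance, which is infinite between components. For edge weights $W$, the weighted Laplacian is $L_W$. Throughout,
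$$0<\epsilon\le\tfrac12,\qquad t=\epsilon^{-2}\log n,$$
and all implicit constants are absolute. The goal is a sparse $L'$ with
$$(1-\epsilon)L\preceq L'\preceq(1+\epsilon)L.\tag{1}$$

**Cost.** The input consists of ordered adjacency lists, so an edge $uv$ has two *entries*, $(u,v)$ and $(v,u)$. An algorithm pays $n$ for the degree sequence and one unit for each list position it reads. It is *correct* if, on every input, it outputs a symmetric matrix satisfying (1) with probability at least $2/3$.

Let $\mathrm{OPT}_\epsilon(G)$ be the infimum of the expected cost on $G$ over all correct algorithms. This benchmark allows an algorithm that has $G$ and its list order built in.

**The truncated Kemeny constant.** For $s\ge1$, define
$$M_s=\sum_{u,o\in V}\frac{d_ud_o}{2m}\min\{1,\ sR(u,o)\}.$$
The quantity $M$ in the abstract is $M_1$. For $c\ge1$,
$$M_s\le M_{cs}\le cM_s,\qquad \frac n2\le\frac12\sum_u\min\{d_u,s\}\le M_s\le2m.\tag{2}$$
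The lower bound holds because $R(u,o)\ge1/d_u$ for $o\ne u$, and $d_u\le m$.

**Regularized resistance.** For $a>0$, put
$$R_a(u,v)=(e_u-e_v)^\top(L+aD)^{-1}(e_u-e_v).$$
This is the effective resistance after adding one node joined to each $u$ with weight $ad_u$. In particular, it is a metric. Choose $D$-orthonormal vectors with $L\phi_i=\lambda_iD\phi_i$. Then $R_a(u,v)=\sum_i(\phi_i(u)-\phi_i(v))^2/(\lambda_i+a)$, which gives
$$R_a\le R,\qquad R_a\le R_{0.8a}\le1.25R_a,\qquad R(u,v)\le2R_a(u,v)\ \text{ if }uv\in E,\ a\le\alpha.\tag{3}$$
A connected graph has gap at least $1/(\text{diameter}\times\text{volume})$ (Chung, 1997, Lemma 1.9). Hence $\alpha\ge n^{-3}$ always.

## 3 Fast Sparsification without a Spectral Gap

### 3.1 Sampling with corrected degree scores

RSpar picks a random root $o$ and replaces the score $1/d_u$ by an estimate of $1/d_u+R_a(u,o)$. For large $a$, the degrees already determine this quantity up to a constant. The algorithm then lowers $a$ gradually, and uses each sample to update the scores.

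Suppose the two entries of an edge are read independently at rates $p$ and $p'$. The edge is then seen with probability
$$q(p,p')=1-(1-p)_+(1-p')_+\ \ge\ \min\{1,\max(p,p')\}.$$
Give each entry an independent uniform label $\xi_{uv}\in[0,1]$, and define the mean-one weight
$$I_{uv}(p,p')=\frac{\mathbf 1\{\xi_{uv}\le p\ \text{ or }\ \xi_{vu}\le p'\}}{q(p,p')}.$$

**Algorithm 1: RSpar.** Here $C$ is a sufficiently large constant.

1. Draw $o$ with probability $d_o/2m$. Set $\rho_o=1/d_o$, and $\rho_u=\frac1{d_u}+\frac13\big(\frac1{d_u}+\frac1{d_o}\big)$ for $u\ne o$.
2. For $a=2,\ 2(0.8),\ 2(0.8)^2,\dots$, up to and including the first value at most $n^{-3}$:
   - Set $\ell_u=\lceil\log_2(C\rho_u\log n)\rceil$. Read all unread entries of $u$ with label at most $2^{\ell_u+15}$.
   - Set $W_{uv}=\frac1{256}\sum_{i,j=0}^{15}I_{uv}(2^{\ell_u+i},2^{\ell_v+j})$.
   - Build an oracle $\widehat R(u,v)$ for $(e_u-e_v)^\top(L_W+aD)^{-1}(e_u-e_v)$, accurate within a factor $1.1$.
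   - Set $\rho_u=1/d_u+\widehat R(u,o)$.
3. With fresh randomness, read each entry of $u$ with probability $\min\{1,Ct\rho_u\}$. Put $q_{uv}=q(Ct\rho_u,Ct\rho_v)$.
4. Put $z_{uv}=\min\big\{q_{uv},\ Ct\big(\frac1{d_u}+\frac1{d_v}+\widehat R(u,v)\big)\big\}$. Keep each edge seen in Step 3 with probability $z_{uv}/q_{uv}$, and give it weight $1/z_{uv}$.

**Theorem 1** (Proof in Appendix B.1)**.** *On every graph $G$, Algorithm 1 outputs a reweighted subgraph with $\mathbb EL'=L$ that satisfies (1) with probability at least $1-1/n$. In expectation, the subgraph has $O(n\log n/\epsilon^2)$ edges, the cost is*
$$O(M_t)\le O\big(M_1\log n/\epsilon^2\big),$$
*and the running time is $M_t\log^{O(1)}n$.*

All rounds of Step 2 share their labels. This saves a logarithmic factor in the cost, but it makes the sampling rates depend on the sample. Averaging over 16 consecutive rates per endpoint controls this dependence, because a factor-two error in a score changes only the ends of the averaging window.

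### 3.2 Bounding the cost by the spectrum

**Theorem 2** (Proof in Appendix B.2)**.**

*(a) If $G$ is connected, then $M_t\le2t\sum_{\lambda_i>0}1/\lambda_i$. Moreover, for every $a>0$,*
$$M_t\le8nt+8n\sqrt{t/a}+4t\sum_{0<\lambda_i<a}\frac1{\lambda_i}.$$
*In particular, the expected cost of Algorithm 1 is*
$$O\Big(\frac{n\log n}{\epsilon^2}+\frac n\epsilon\sqrt{\frac{\log n}{\alpha}}\Big).\tag{4}$$

*(b) If $\alpha$ is known, degrees alone give a sample of size (4) on any $G$. Put*
$$\sigma_u=\frac1{d_u}+\frac1{\alpha d_u^2}\sum_{v\sim u}\frac1{d_v}.$$
*Keep each edge independently with probability $\min\{1,Ct(\sigma_u+\sigma_v)\}$, weighted by the inverse of that probability. Then (1) holds with probability at least $1-1/n$, and the expected number of edges is bounded by (4).*

**Example.** Join a clique on $\lceil\sqrt n\rceil$ nodes to a clique on the remaining nodes by one edge. Here $\alpha=O(1/n)$, so the earlier degree-based bounds exceed $m$, and even (4) is at least $n^{3/2}$.

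Resistances inside the large clique are $O(1/n)$, and the small clique has volume $O(n)$. Thus $M_1=O(n)$, and RSpar reads only $O(n\log n/\epsilon^2)$ entries.

### 3.3 What does this give for GNNs?

Let $\tilde A=(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$. Let $\tilde A'$ and $\lambda_i'$ be computed from the sparsifier, using its own degrees. The next statement removes $\alpha$ from the eigenvalue and embedding bounds of the DSpar paper.

**Corollary 1** (Proof in Appendix B.3)**.** *Whenever (1) holds, $\frac{1-\epsilon}{1+\epsilon}\lambda_i\le\lambda_i'\le\frac{1+\epsilon}{1-\epsilon}\lambda_i$ for every $i$. For all features $H$ and weights $\Theta$,*
$$\|\mathrm{ReLU}(\tilde AH\Theta)-\mathrm{ReLU}(\tilde A'H\Theta)\|_F\le7\epsilon\|H\Theta\|_F.$$

## 4 Related Works and Discussion

**Sparsification with full access.** Sparsifiers with $O(n/\epsilon^2)$ edges exist (Batson et al., 2012) and can be found in nearly linear time for fixed $\epsilon$ (Lee & Sun, 2017; Vaughn, 2026). Applying one of these algorithms to our output reduces it to that size without further reads.

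**Sublinear sparsification.** The closest work is Lee (2014). Lee uses degree sampling to obtain sparsifiers with an additional error $\delta\|x\|^2$ in time $\tilde O(n/(\epsilon^2\delta))$, and shows that an additive term is needed in the worst case. Jin et al. (2024) obtain additive error $\epsilon$ for the normalized adjacency matrix with $O(n\log n/\epsilon^2)$ queries. We keep the error multiplicative and let the cost depend on the input. Our proof of Theorem 4 builds on the hidden-bit gadget of Lee's Lemma 10. The way it gains a logarithm parallels lower bounds for noisy computation (Feige et al., 1994).

**Gradual regularization.** Building a sparsifier through a sequence of decreasing regularizers is due to Li et al. (2013), and was used for streams by Kapralov et al. (2014). What we add is the use of node scores relative to a root, and the averaging that lets all rounds share one sample.

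**Instance optimality.** The notion comes from Fagin et al. (2003). Our benchmark follows its query version, studied by Grossman et al. (2020).

### 4.1 Comparison to other degree-based samplers

Degree sampling on expanders goes back to Spielman & Teng (2011). Lovász (1993) proved $R(u,v)\le\alpha^{-1}(1/d_u+1/d_v)$. Together with Corollary 6 of Spielman & Srivastava (2011), this gives the second row below. The table lists orders of magnitude for error $\epsilon$ on connected graphs.

| Result | Output edges | Cost | Needs $\alpha$ |
|---|---|---|---|
| DSpar, Theorem 2 | $nt/\alpha^2$ | $nt/\alpha^2$ | yes |
| Lovász with Spielman–Srivastava | $nt/\alpha$ | $nt/\alpha$ | yes |
| Resistance sampling | $nt$ | $m$ | no |
| **Theorem 1** | $nt$ | $M_t=O(nt+n\sqrt{t/\alpha})$ | no |

Von Luxburg et al. (2011, Proposition 5) showed that resistance differs from $1/d_u+1/d_v$ by $O(1/(\alpha d_{\min}^2))$. For regular graphs, this already yields a sample of size (4). The proof of Theorem 2 uses a local form of their estimate, which needs no minimum degree.

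### 4.2 Limitations

Our results concern unweighted graphs and adjacency-list access. We do not claim the lower bounds for algorithms that can also test a specified pair for adjacency. When $\alpha$ is constant, our bound has the same order as that of DSpar. On disconnected graphs $M_1$ can be of order $m$, and Theorem 3 shows that this cost is necessary when nothing is promised about the input.

Unlike DSpar, Algorithm 1 solves Laplacian systems, although only on its sample. Its constants are large, and we report no experiments.

## 5 Optimality

We assess the cost of RSpar through two questions.

- **Q1**: How cheap can a correct algorithm be on one particular graph?
- **Q2**: Can a single algorithm come closer to that benchmark on all graphs?

### 5.1 The cost of each graph

**Theorem 3** (Proof in Appendix B.4)**.** *For every graph $G$ and every order of its lists,*
$$\frac1{120}\max\Big\{M_1,\ M_{1/\epsilon}-\frac{24n}\epsilon\Big\}\le\mathrm{OPT}_\epsilon(G)\le6M_{1/\epsilon}.$$

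This answers **Q1**: for fixed $\epsilon$, we have $\mathrm{OPT}_\epsilon(G)=\Theta(M_1)$, so RSpar costs $O(\log n)\cdot\mathrm{OPT}_\epsilon(G)$. For general $\epsilon$, the inequality $M_t\le\epsilon tM_{1/\epsilon}$ bounds its cost by
$$O\Big(\frac{\log n}{\epsilon}\,\mathrm{OPT}_\epsilon(G)+\frac{n\log n}{\epsilon^2}\Big).$$

### 5.2 The remaining factor is necessary

**Theorem 4** (Proof in Appendix B.5)**.** *Let $n$ be sufficiently large, let $\epsilon\le1/8$, and let $d$ be an integer with $t\le d\le n^{0.9}$. Every correct algorithm has expected cost $\Omega(nd)$ on some connected $n$-node graph with*
$$m=O(nd),\qquad\max_{u,v}R(u,v)=O(1/t),\qquad\alpha=\Omega(t/d^2).$$
*On that graph, its expected cost is*
$$\Omega\Big(\max\Big\{tM_1,\ \ nt+n\sqrt{t/\alpha},\ \ \frac{\log n}\epsilon\,\mathrm{OPT}_\epsilon(G)\Big\}\Big).$$

So the answer to **Q2** is no, in this range of parameters.

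## 6 Conclusions and Future Work

Correcting degree scores from a sample removes the spectral gap from the DSpar guarantee. At fixed accuracy, the truncated Kemeny constant determines the cost of sparsifying each graph, and one algorithm attains it within the best possible factor. We leave open the corresponding questions for weighted graphs and for pair queries.

## A Implementation

We count real arithmetic and the drawing of uniform random numbers at unit cost. The labels of a node are generated lazily in increasing order, and assigned to list positions by a partial random shuffle. An unread entry has a label above every rate in its current window. Hence $W$ is determined by the entries already read, and it vanishes on unseen edges.

For $\widehat R$ we use Theorem 2 of Spielman & Srivastava (2011), with medians of independent repetitions. Consider a connected graph with $n+1$ nodes, $k$ edges and polynomially bounded weight ratio. In time $k\log^{O(1)}n$, that theorem builds an oracle with query time $\log^{O(1)}n$. With probability at least $1-n^{-C}$, the oracle gives all effective resistances within a factor $1.1$.

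We apply it to the sample together with the extra node of Section 2. The weight condition holds because $\rho_u\ge1/n$, so each nonzero $W_{uv}$ lies in $[1/256,n]$.

## B Theory

We use the following standard consequence of matrix concentration. Write $b_e=e_u-e_v$ for $e=uv$.

**Lemma 1.** *Let $K=L+aD$ with $a\ge0$. Let $W_e\ge0$ be independent with mean one. Suppose that, for each edge, either $W_e\equiv1$ or $W_e\,b_e^\top K^+b_e\le1/\tau$ almost surely. Then for $0<\eta\le1$,*
$$-\eta K\preceq L_W-L\preceq\eta K$$
*with probability at least $1-2ne^{-\eta^2\tau/3}$.*

*Proof.* Put $y_e=K^{+/2}b_e$ and $X_e=(W_e-1)y_ey_e^\top$. Since the essential supremum of $W_e$ is at least one, $\|X_e\|\le1/\tau$. Also $\mathbb EX_e^2\preceq y_ey_e^\top/\tau$ and $\sum_ey_ey_e^\top\preceq I$.

For independent centered symmetric matrices with norms at most $b$ and $\|\sum\mathbb EX_e^2\|\le v$, matrix Bernstein (Tropp, 2012) states
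$$\Pr\Big(\Big\|\sum_eX_e\Big\|\ge\eta\Big)\le2n\exp\Big(-\frac{\eta^2}{2v+2b\eta/3}\Big).$$
Take $b=v=1/\tau$. ∎

### B.1 Proof of Theorem 1

Proof sketch: we trap the adaptive weights between two sets of weights whose rates are deterministic, and apply Lemma 1 only to those.

*Proof.* Fix the root $o$. For each value of $a$ in Step 2, define
$$r_u(a)=\frac1{d_u}+R_a(u,o),\qquad\ell_u^*(a)=\lceil\log_2(Cr_u(a)\log n)\rceil,\qquad K_a=L+aD.$$
These do not depend on the labels.

**Comparison weights.** Let $W^-_{uv}$ be the average of $I_{uv}(2^{\ell_u^*+i},2^{\ell_v^*+j})$ over $1\le i,j\le14$. Let $W^+_{uv}$ be its average over $-1\le i,j\le16$. Each family has mean one and is independent across edges.

Every rate used at $u$ is at least $\frac12Cr_u(a)\log n$. If this is at least one at either endpoint, then $W^\pm_{uv}\equiv1$. Otherwise, the triangle inequality gives $R_a(u,v)\le2\max\{r_u(a),r_v(a)\}$, and so
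$$W^\pm_{uv}\,R_a(u,v)\le\frac4{C\log n}.$$

Let $\mathcal E$ be the event that all oracles are accurate and that, in every round,
$$-\tfrac1{20}K_a\preceq L_{W^\pm}-L\preceq\tfrac1{20}K_a.\tag{5}$$
There are $O(\log n)$ rounds. For large $C$, Lemma 1 and a union bound give $\Pr(\mathcal E)\ge1-n^{-2}$.

**The scores stay accurate.** We claim that, on $\mathcal E$, each round starts with
$$r_u(a)/2\le\rho_u\le2r_u(a)\qquad\text{for all }u.\tag{6}$$
For $a=2$, this follows from $2D\preceq L+2D\preceq4D$.

Assume (6) at the start of a round. Then $|\ell_u-\ell_u^*|\le1$. Thus the actual window of each node contains its window for $W^-$ and lies inside its window for $W^+$. Since $I_{uv}\ge0$,
$$(14/16)^2\,W^-_{uv}\le W_{uv}\le(18/16)^2\,W^+_{uv}.$$
Laplacians are monotone in the edge weights, so (5) gives
$$(14/16)^2(0.95)K_a\preceq L_W+aD\preceq(18/16)^2(1.05)K_a.$$
Both constants lie in $[1/1.4,\ 1.4]$. Hence $\widehat R$ is within a factor $1.4\times1.1=1.54$ of $R_a$.

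By (3), the updated $\rho_u$ is within a factor $1.54\times1.25<2$ of $r_u(0.8a)$. This proves the claim. It also shows that, after the last round, $\rho_u$ and $\widehat R$ are within a factor two of $r_u(a)$ and $R_a$, where $a\le n^{-3}\le\alpha$.

**The output.** Condition on Steps 1 and 2. Each edge is kept independently with probability $z_{uv}>0$ and weight $1/z_{uv}$. Thus $\mathbb EL'=L$.

On $\mathcal E$, (3) gives for every edge
$$\widehat R(u,v)\ge\tfrac14R(u,v),\qquad\max\{\rho_u,\rho_v\}\ge\tfrac14\big(r_u(a)+r_v(a)\big)\ge\tfrac14R_a(u,v)\ge\tfrac18R(u,v).$$
So $z_{uv}\ge\min\{1,CtR(u,v)/8\}$. Lemma 1 with $K=L$ and $\tau=Ct/8$ shows that (1) fails with conditional probability at most $n^{-2}$. The total failure probability is at most $2n^{-2}\le1/n$.

Next, $\sum_{uv\in E}R(u,v)=\operatorname{rank}L<n$ and $\sum_{uv\in E}(1/d_u+1/d_v)=n$. On $\mathcal E$ we have $\widehat R\le2R$, so $\sum z_{uv}\le3Cnt$. The complement of $\mathcal E$ adds at most one to the expected number of edges.

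**The cost.** Put $\bar r_u=1/d_u+R(u,o)$. On $\mathcal E$, every entry of $u$ read in any round has label at most $2^{17}C\bar r_u\log n$. This threshold depends on neither the round nor the labels. Step 3 reads at rate at most $2Ct\bar r_u$.

The complement of $\mathcal E$ adds $O(1)$ expected reads. So the expected cost given $o$ is
$$O\Big(n+\sum_ud_u\min\{1,t\bar r_u\}\Big).$$
Averaging over $o$ gives $O(n+\sum_u\min\{d_u,t\}+M_t)$, which is $O(M_t)$ by (2). Each round takes time nearly linear in $n$ plus the number of entries read (Appendix A), which gives the time bound. ∎

### B.2 Proof of Theorem 2

*Proof.* Put $h_u=\sum_{v\sim u}1/d_v$, so that $\sum_uh_u=n$. We have
$$\sum_i\phi_i\phi_i^\top=D^{-1},\qquad(1-\lambda_i)\phi_i(u)=\frac1{d_u}\sum_{v\sim u}\phi_i(v).$$
It follows that $\sum_i\phi_i(u)^2=1/d_u$ and $\sum_i(1-\lambda_i)^2\phi_i(u)^2=h_u/d_u^2$.

Let $g_u=\sum_{\lambda_i>0}\phi_i(u)^2/\lambda_i$. Within a component, $R(u,v)\le2g_u+2g_v$. Treating the ranges $\lambda_i\ge1/2$, $a\le\lambda_i<1/2$ and $\lambda_i<a$ separately gives
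$$g_u\le\frac2{d_u}+\frac{4h_u}{ad_u^2}+\sum_{0<\lambda_i<a}\frac{\phi_i(u)^2}{\lambda_i}.\tag{7}$$
For every $c>0$, the inequality $\min\{1,y\}\le\sqrt y$ and Cauchy–Schwarz give
$$\sum_ud_u\min\{1,ch_u/d_u^2\}\le\sqrt c\sum_u\sqrt{h_u}\le n\sqrt c.\tag{8}$$

(a) For $\lambda_i>0$, we have $\sum_ud_u\phi_i(u)=0$ and $\sum_ud_u\phi_i(u)^2=1$. Hence
$$\sum_{u,o}\frac{d_ud_o}{2m}(\phi_i(u)-\phi_i(o))^2=2.$$
Dropping the truncation in $M_t$ gives the first bound. For the second, note that $M_t\le4\sum_ud_u\min\{1,tg_u\}$, and apply (7) and (8) with $c=4t/a$. Taking $a=\alpha$ gives (4).

(b) With $a=\alpha$, (7) gives $R(u,v)\le8(\sigma_u+\sigma_v)$ on every edge, so Lemma 1 applies. By (8), the expected number of edges is at most
$$\sum_ud_u\min\{1,Ct\sigma_u\}\le Cnt+n\sqrt{Ct/\alpha}.\qquad∎$$

### B.3 Proof of Corollary 1

*Proof.* Testing (1) on coordinate vectors gives $(1-\epsilon)D\preceq D'\preceq(1+\epsilon)D$. The eigenvalue bounds follow from Courant–Fischer, applied to $x^\top L'x/x^\top D'x$.

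Put $S=(D+I)^{-1/2}(D'+I)^{1/2}$, so $\|S-I\|\le\epsilon$. The matrices $N=I-\tilde A$ and $N'=I-\tilde A'$ have norm at most two. By (1), $\|SN'S-N\|\le2\epsilon$. Also $\|SN'S-N'\|\le2\epsilon(2+\epsilon)\le5\epsilon$. Thus $\|\tilde A-\tilde A'\|\le7\epsilon$, and the claim follows because ReLU is 1-Lipschitz. ∎

### B.4 Proof of Theorem 3

Proof sketch: if two nodes are far apart in resistance, exchanging a few of their neighbors changes the Laplacian noticeably and preserves all degrees. A correct algorithm must read enough to detect the exchange.

*Proof.* **Lower bound.** Run a correct algorithm on $G$, and let $T$ be its expected number of reads. Let $p_e$ be the probability that it reads an entry of edge $e$, and put $P_u=\sum_{e\ni u}p_e$. Then $\sum_uP_u\le2T$. We show that, for all $u\ne o$,
$$\min\Big\{1,\frac{R(u,o)}\epsilon\Big\}\le\frac{30P_u+12/\epsilon}{d_u}+\frac{30P_o+12/\epsilon}{d_o}.\tag{9}$$

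Put $c=1/R(u,o)$. If $\min\{d_u,d_o\}\le12c$, then (9) is immediate. So assume that both degrees exceed $12c$.

Let $x\in[0,1]^V$ be the harmonic potential with $x_u=1$ and $x_o=0$. If the two nodes lie in different components, take the indicator of the component of $u$. In both cases,
$$x^\top Lx=\sum_{v\sim u}(1-x_v)=\sum_{w\sim o}x_w=c.$$

Call a neighbor $v$ of $u$ *usable* if $x_v\ge3/4$ and $v\not\sim o$. At most $4c$ neighbors fail the first condition, and at most $4c/3$ others fail the second. So more than $d_u/2>6c$ neighbors are usable. Symmetrically, more than $d_o/2>6c$ neighbors $w$ of $o$ satisfy $x_w\le1/4$ and $w\not\sim u$. Call those usable too.

Let $k=\lfloor4\epsilon c\rfloor+1$. On each side, choose the $k$ usable neighbors whose edges have the smallest $p_e$, and call them $v_i$ and $w_i$. Form $G^*$ by replacing $uv_i,ow_i$ with $uw_i,ov_i$, overwriting the four affected entries in place. Then $G^*$ is simple and has the same degrees as $G$.

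Each replacement raises the energy of $x$ by
$$(1-x_{w_i})^2+x_{v_i}^2-(1-x_{v_i})^2-x_{w_i}^2=2(x_{v_i}-x_{w_i})\ge1.$$
Hence $x^\top L^*x\ge c+k>(1+4\epsilon)c\ge\frac{1+\epsilon}{1-\epsilon}c$. No output satisfies (1) for both graphs.

With the same random choices, the runs on $G$ and $G^*$ agree until an overwritten entry is read. Correctness forces this to happen with probability at least $1/3$. Therefore
$$\frac13\le\sum_{i=1}^k(p_{uv_i}+p_{ow_i})\le2k\Big(\frac{P_u}{d_u}+\frac{P_o}{d_o}\Big).$$
Since $1/k\ge\frac15\min\{1,R(u,o)/\epsilon\}$, this proves (9).

Multiply (9) by $d_ud_o/2m$ and sum to get
$$M_{1/\epsilon}\le120T+24n/\epsilon.$$
The algorithm is also correct for accuracy $1/2$, so $M_1\le M_2\le120(T+n)$. Its expected cost is $T+n$, which gives both lower bounds.

**Upper bound.** Build $G$ into the algorithm, together with a root $o$ for which
$$\sum_ud_u\min\{1,4R(u,o)/\epsilon\}\le4M_{1/\epsilon}.$$
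Such a root exists by averaging. The algorithm compares the input degrees with those of $G$. It then checks each list position of $u$ independently with probability $\min\{1,4R(u,o)/\epsilon\}$. If it finds a difference, it reads the whole input and returns its Laplacian. Otherwise it returns $L$. Its expected cost on $G$ is at most $n+4M_{1/\epsilon}\le6M_{1/\epsilon}$.

To check correctness, let $G^*$ be any input with the same degrees. Let $\Delta$ be the sum of $R(u,o)$ over all differing list positions, where $u$ is the owner of the list. If $\Delta\ge\epsilon/2$, a difference is found with probability at least $1-e^{-2}>2/3$.

Suppose $\Delta<\epsilon/2$. Each added edge $uv$ occupies a differing position at both endpoints, and
$$b_{uv}b_{uv}^\top\preceq R(u,v)L\preceq\big(R(u,o)+R(v,o)\big)L.$$
Distinct added edges occupy distinct positions, so their total Laplacian is at most $\Delta L$. The same holds for removed edges. Thus $(1-\epsilon/2)L\preceq L^*\preceq(1+\epsilon/2)L$, and $L$ is a valid output for $G^*$. ∎

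### B.5 Proof of Theorem 4

Proof sketch: we hide one label in each of many small cuts. A sparsifier reveals all the labels at once, which costs a logarithmic factor more per cut than guessing one of them.

*Proof.* **Construction.** Put $N=\lfloor(n-d)/(5d)\rfloor$ and $\beta=6t/d^2$. For large $n$, we have $\beta\le6/d\le1/4$, $N=\Theta(n/d)$ and $\log N=\Omega(\log n)$.

Take a set $S$ of $d$ nodes, and $N$ blocks. Block $j$ consists of five sets $A_j^0,B_j^0,A_j^1,B_j^1,F_j$, each of size $d$. Put $U_j=A_j^1\cup B_j^1\cup F_j$, and let $U_0$ contain all nodes outside $U_1,\dots,U_N$.

The *fixed* edges join $F_j$ completely to $A_j^1\cup B_j^1$, and $S$ completely to $U_0\setminus S$. So each of $U_0,\dots,U_N$ carries a complete bipartite graph with minimum degree at least $d$.

Give each block an independent uniform label $y_j\in\{0,1\}$. Draw a $d\times d$ matrix $Z_j$ of independent Bernoulli entries with mean $\beta(1+8\epsilon y_j)$. For $k,l\le d$ and $i\in\{0,1\}$, join node $k$ of $A_j^i$ to node $l$ of $B_j^{\,i\oplus Z_j(k,l)}$. Order these entries by the index of the neighbor, after the fixed entries.

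The degrees do not depend on the $Z_j$, and each entry depends on at most one bit. Nodes outside $S$ have degree at most $2d$, so $m=O(nd)$.

Call the graph *typical* if, in every block, the number of ones $|Z_j|$ is within a factor $1\pm\epsilon$ of its mean given $y_j$. By the Chernoff bound, this fails with probability at most $2Ne^{-\epsilon^2\beta d^2/3}\le2/n$.

**Resistances and gap.** Consider a typical graph and a vector $x$, and write $\mathcal D=x^\top Lx$. Let $f_u$ be the degree of $u$ in the fixed edges, so $d\le f_u\le d_u\le2f_u$. Let $\mu_j$ be the $f$-weighted mean of $x$ on $U_j$. These complete bipartite graphs have normalized gap one, so
$$\sum_{j=0}^N\sum_{u\in U_j}f_u(x_u-\mu_j)^2\le\mathcal D.\tag{10}$$

For $j\ge1$, exactly $2|Z_j|\ge\beta d^2$ edges leave $U_j$, and all end in $U_0$. For each such edge $uv$,
$$(\mu_j-\mu_0)^2\le3\big[(x_u-\mu_j)^2+(x_u-x_v)^2+(x_v-\mu_0)^2\big].$$
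Each node meets at most $d$ of these edges. Summing and using (10) gives
$$\beta d^2\sum_{j\ge1}(\mu_j-\mu_0)^2\le6\mathcal D.\tag{11}$$

By (10) and (11), every pair satisfies $(x_u-x_v)^2=O(1/d+1/t)\mathcal D$. Hence all resistances are $O(1/t)$. Each $U_j$ with $j\ge1$ has volume $6d^2$, so also
$$\sum_ud_u(x_u-\mu_0)^2\le(4+72/\beta)\mathcal D.$$
Thus $\alpha=\Omega(\beta)=\Omega(t/d^2)$.

**A sparsifier determines the labels.** On a typical graph, a valid output estimates the cut of $U_j$ within factors $(1\pm\epsilon)^2$ of $2\beta d^2(1+8\epsilon y_j)$. Since $(1+\epsilon)^2<(1-\epsilon)^2(1+8\epsilon)$, it determines every $y_j$.

Suppose a correct algorithm makes at most $T$ expected reads on each typical graph. Stop it if it attempts more than $12T$ reads. It still recovers all labels with probability at least $2/3-1/12-2/n>1/2$. Fix its random choices so that this remains true.

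**Recovering the labels is expensive.** Reveal the underlying bit whenever an entry is read. Let $\Lambda_j$ be the log-likelihood ratio of the true label against the false one, computed on the revealed bits of block $j$. The Kullback–Leibler divergence of one bit, in either direction, is at most
$$\kappa=\frac{(8\epsilon\beta)^2}{\beta/2}=\frac{768\log n}{d^2}.$$
Given the labels, each newly revealed bit is independent of the past. Therefore $\sum_j\mathbb E\Lambda_j\le12\kappa T$ and $\mathbb Ee^{-\Lambda_j}=1$. Since $|\Lambda|\le\Lambda+2e^{-\Lambda}$, the average $\bar\Lambda=\frac1N\sum_j|\Lambda_j|$ satisfies
$$\mathbb E\bar\Lambda\le12\kappa T/N+2.$$

The likelihood of a transcript factors over the blocks, so the labels are independent given the transcript. The conditional probability of guessing all of them is thus at most
$$\prod_j\frac1{1+e^{-|\Lambda_j|}}\le\frac1{\sum_je^{-|\Lambda_j|}}\le\frac{e^{\bar\Lambda}}N.$$

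If $12\kappa T\le\frac18N\log N$, Markov's inequality gives $\bar\Lambda\le\frac12\log N+8$ with probability at least $3/4$. The success probability is then at most $1/4+e^8/\sqrt N<1/2$, a contradiction. Hence
$$T=\Omega(N\log N/\kappa)=\Omega(nd).$$

Finally, a typical graph has $M_1=O(nd/t)$ and $nt+n\sqrt{t/\alpha}=O(nd)$. Theorem 3 gives $\mathrm{OPT}_\epsilon(G)\le6M_1/\epsilon=O(nd\,\epsilon/\log n)$. These three estimates give the last assertion. ∎
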